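# Federated Learning with Sparsified Model Perturbation: One Short Convergence Proof for Both Sparsifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifying model updates before adding noise can lower the cost of client-level differential privacy (DP) in federated learning (FL). Hu, Guo and Gong quantify this effect in a non-convex convergence theorem for their scheme Fed-SMP, with separate proofs for random and top-$k$ sparsification. We give one short, self-contained proof for both. It consists of an induction on the size of the local gradients, an inequality for orthogonal projections, and a descent step. It recovers the original bound, constants included, wherever the original argument establishes it, and widens the top-$k$ range from $k\ge 2d/3$ to $k\ge d/4$. It also gives a bound for every $k$. The original top-$k$ argument uses two conditions that are missing from the theorem statement, and we show that the statement is false if either is dropped.

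## 1 Introduction

In FL, clients train a common model by sending updates to a server. Hiding the participation of a client requires noise, and the total variance of that noise grows with the number of transmitted coordinates. Fed-SMP [1] therefore transmits only $k$ of the $d$ coordinates. Its convergence theorem [1, Theorem 2] describes the resulting tradeoff between compression error and privacy error. That theorem is our subject. The privacy accounting in [1] is independent of it and is not revisited here.

The proof in [1] unrolls a recursion for the squared drift of the local models and uses it in a second estimate for the local updates. It then carries both through two descent calculations, one per sparsifier. We instead control the whole round by a single number, a bound on the root mean square of the local stochastic gradients. Our contributions are as follows.

- We prove one bound for both sparsifiers and every $k$, under one learning-rate condition (Theorem 1). The proof uses no lemma from [1] and no outside convergence result.
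- We deduce the bound of [1] for random sparsification with every $k$, and for top-$k$ sparsification with $k\ge d/4$ (Corollary 1). For top-$k$ we assume a mask inequality that the proof in [1] also uses. That proof additionally needs $k\ge 2d/3$.
- We show that the unrestricted top-$k$ statement printed in [1] cannot be proved. It fails for every $k<d/8$, and without the mask inequality it fails even for $k=d-1$. We also give a valid bound that does not need the mask inequality (Proposition 1).

Section 2 collects elementary facts, and Sections 3 and 4 describe the problem and the scheme. Section 5 states the results and Section 6 gives the counterexamples. Sections 7 and 8 discuss related work and conclude. The main proof is Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $p:=k/d$ for the compression ratio. A *mask* is the orthogonal projection $P$ onto $k$ of the $d$ coordinates. We use three standard facts.

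- A uniformly random mask has $\mathbb E P=pI$. Hence $\mathbb E\|Px\|^2=p\|x\|^2$ for fixed $x$.
- The top-$k$ mask of $x$, which keeps its $k$ coordinates of largest magnitude, has $\|Px\|^2\ge p\|x\|^2$.
- If $\nabla f$ is $L$-Lipschitz, integration along a segment gives

$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac L2\|y\|^2. \tag{1}$$

## 3 System Modeling and Problem Formulation

There are $n$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f:=\frac1n\sum_i f_i$. We assume $f^*:=\inf f>-\infty$ and put $e_0:=f(\theta^0)-f^*$.

In round $t$ the server samples a uniformly random set $\mathcal W^t$ of $r$ clients. Each starts at $\theta_i^{t,0}=\theta^t$ and takes $\tau$ steps

$$\theta_i^{t,s+1}=\theta_i^{t,s}-\eta_l\,g_i^{t,s},\qquad 0\le s<\tau,$$

where $g_i^{t,s}$ is a stochastic gradient at $\theta_i^{t,s}$ on a fresh mini-batch. For the analysis, the unsampled clients take these steps too. Define

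$$h:=\eta_l\tau,\qquad u_i^t:=\frac1\tau\sum_{s<\tau}g_i^{t,s},\qquad \bar u^t:=\frac1n\sum_{i=1}^n u_i^t,\qquad u_{\mathcal W}^t:=\frac1r\sum_{i\in\mathcal W^t}u_i^t .$$

The model update of client $i$ is then $hu_i^t$.

## 4 Fed-SMP as a Single Recursion

All clients in round $t$ share a mask $P^t$. For $\mathrm{rand}_k$ it is uniformly random and independent of the mini-batches. For $\mathrm{top}_k$ the server takes $\tau$ SGD steps from $\theta^t$ on public data, with learning rate $\eta_l$, and uses the top-$k$ mask of its own update. The set $\mathcal W^t$ is drawn independently of the mask and the mini-batches. Let

$$(\omega,\rho):=\begin{cases}(1/p,\ 1)&\text{for }\mathrm{rand}_k,\\ (1,\ p)&\text{for }\mathrm{top}_k,\end{cases}\qquad\text{so that }\rho=\omega p .$$

Client $i$ clips $\omega hP^tu_i^t$ to norm $C$ and adds independent $\mathcal N(0,C^2\sigma^2/r)$ noise to each retained coordinate. The server subtracts the average of these messages from $\theta^t$.

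We assume throughout that clipping is inactive, which is how the hypothesis $\|\hat\Delta\|_2\le C$ is used in [1]. Then

$$\theta^{t+1}=\theta^t-h\,\omega P^tu_{\mathcal W}^t-b^t. \tag{2}$$

Given the past and the other randomness of the round, $b^t$ has mean zero and second moment $kC^2\sigma^2/r^2$.

## 5 Main Theoretical Results

The first three assumptions are those of [1].

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Gradient noise).** Given the past, a stochastic gradient of client $i$ at $x$ has mean $\nabla f_i(x)$ and variance at most $\zeta_i^2$. Put $\bar\zeta^2:=\frac1n\sum_i\zeta_i^2$.

**Assumption 3 (Dissimilarity).** For some $\beta^2\ge1$ and $\kappa^2\ge0$, and all $x$,

$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le\beta^2\|\nabla f(x)\|^2+\kappa^2 .$$

For $\mathrm{top}_k$, the authors of [1] assume informally that the public data resemble the clients' data. In bounding the term $A_2$ in [1, Appendix C], they use this in the following form.

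**Assumption 4 (Mask inequality, $\mathrm{top}_k$ only).** In every round,

$$\mathbb E_t\|\bar u^t-P^t\bar u^t\|^2\le(1-p)\,\mathbb E_t\|\bar u^t\|^2,$$

where $\mathbb E_t$ conditions on the earlier rounds.

Theorem 1 needs nothing else about how the top-$k$ mask is computed. In particular it covers the top-$k$ mask of $\bar u^t$ itself, for which Assumption 4 is automatic.

### 5.1 Convergence Analysis

**Theorem 1 (Convergence of Fed-SMP).** *Under Assumptions 1–4, let $1\le k\le d$ and $\eta_l\le p/(8\tau L\beta^2)$. Then, for either sparsifier,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac2\rho\left[\frac{e_0}{Th}+2\omega Lh(\kappa^2+\bar\zeta^2)+(1-\rho)\bar\zeta^2+\frac{LkC^2\sigma^2}{2hr^2}\right]. \tag{3}$$

*Proof.* See Appendix A. ∎

Compression enters (3) through $\omega$, the inflation of the second moment, and $\rho$, the fraction of the descent that is retained. The last term is the privacy error.

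To state the bound of [1], put $(\phi_k,\zeta')=(1/p-1,\ 0)$ for $\mathrm{rand}_k$ and $(\phi_k,\zeta')=(1-p,\ 4\bar\zeta^2/\gamma)$ for $\mathrm{top}_k$. The top-$k$ proof in [1] requires $\phi_k\le\gamma<1/2$ and finally sets $\gamma=1/3$, so it covers $k\ge2d/3$. The next result holds for any $0<\gamma\le1/2$. We display the expectation that [1] leaves implicit.

**Corollary 1 (Theorem 2 of [1]).** *Under Assumptions 1–4, let $\eta_l\le1/(24\tau L(\phi_k+1)\beta^2)$. For $\mathrm{rand}_k$ with any $k$, and for $\mathrm{top}_k$ with $k\ge d/4$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{8e_0}{Th}+8hL(3\kappa^2+2\bar\zeta^2)+\big(8hL(2\kappa^2+\bar\zeta^2)+\zeta'\big)\phi_k+\frac{4LkC^2\sigma^2}{hr^2}. \tag{4}$$

*Proof.* The product $p(\phi_k+1)$ equals $1$ for $\mathrm{rand}_k$ and $p(2-p)\ge7/16$ for $\mathrm{top}_k$. Both exceed $1/3$, so Theorem 1 applies. As $2/\rho\le8$, the first and last terms of (3) are at most those of (4). The middle terms of (3) contribute $4(1+\phi_k)hL(\kappa^2+\bar\zeta^2)$ for $\mathrm{rand}_k$, and at most $16hL(\kappa^2+\bar\zeta^2)+8\phi_k\bar\zeta^2$ for $\mathrm{top}_k$. In each case this is at most the sum of the middle terms of (4). ∎

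The other two learning-rate restrictions in [1] are not needed.

### 5.2 Masks from Public Data

Even perfectly representative public data need not give Assumption 4, as Example 2 will show. They do give the same bound with a larger error floor.

**Proposition 1.** *For $\mathrm{top}_k$, suppose that the server's stochastic gradients are unbiased for $\nabla f$, have variance at most $\bar\zeta^2$, and are drawn independently of the clients' mini-batches. Then Theorem 1 holds without Assumption 4, with $48\bar\zeta^2$ in place of $(1-\rho)\bar\zeta^2$.*

*Proof.* See Appendix B. ∎

## 6 Evaluation of the Top-$k$ Conditions

Both examples have $n=r=\tau=L=\beta=1$ and $\kappa=\sigma=0$. The public dataset equals the client's dataset, and $C$ is large enough that clipping is inactive. Any $\eta_l\le1/48$ meets all the learning-rate conditions of [1].

**Example 1 (A restriction on $k$ is necessary).** Take $f(\theta)=\frac12\|\theta\|^2$ with exact gradients and $\theta^0=(1,\dots,1)$. Assumptions 1–4 hold with $\bar\zeta=0$, and $e_0=d/2$. Each round multiplies $k$ coordinates by $1-\eta_l$, so the AM–GM inequality gives $\|\theta^t\|^2\ge d(1-\eta_l)^{2pt}$. Hence

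$$\frac{\eta_l}{e_0}\sum_{t\ge0}\|\nabla f(\theta^t)\|^2\ge\frac{2\eta_l}{1-(1-\eta_l)^{2p}}\longrightarrow\frac1p\qquad(\eta_l\to0).$$

Inequality (4) would bound the left side by $8$, so (4) fails whenever $k<d/8$. The example also shows that the coefficient $2/p$ of $e_0/(Th)$ in (3) is optimal up to a factor of two.

**Example 2 (Assumption 4 cannot be dropped).** Let $\psi(y)=y^2/2$ for $|y|\le1$ and $\psi(y)=|y|-1/2$ otherwise. Use mini-batches of size one and the loss

$$l(\theta;z)=z_1\psi(\theta_1)+\frac{z_2}{\sqrt d}\sum_{j\ge2}\theta_j .$$

Here $z_1$ is $100$ with probability $1/100$ and $0$ otherwise, and $z_2$ is an independent uniform sign. Then $f(\theta)=\psi(\theta_1)$, and Assumptions 1–3 hold with $\bar\zeta^2=100$. Choose

$$d=10^5,\quad k=d-1,\quad \eta_l=10^{-5},\quad T=5\cdot10^6,\quad \theta_1^0=2 .$$

Whenever the server draws $z_1=0$, its mask drops the first coordinate. So $\theta_1$ moves only when both the server and the client draw $z_1=100$. This has probability $10^{-4}$, and the move is at most $10^{-3}$. Therefore $\mathbb E|\theta_1^t-2|\le1/2$ for $t\le T$.

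By Markov's inequality, $\theta_1^t\ge1$ with probability at least $1/2$, and in that event $\|\nabla f(\theta^t)\|=1$. The left side of (4) is thus at least $1/2$. With $\gamma=1/3$, the right side is less than $0.24+0.016+0.013<0.27$.

## 7 Related Work

The scheme and the bound (4) are due to Hu, Guo and Gong [1], and we know of no other proof of that bound. The closest result we know is that of Li and Li [2, Theorem 1], who treat local SGD with biased compression, full participation and no privacy noise. Their compression discrepancy assumption is the counterpart of Assumption 4.

Analyses of FedAvg usually pass through a lemma on the squared drift of the local models [3], [4], [5]. Morishita [6, Lemma D.10] proves such a lemma by induction. Our Step 1 is a variant of this standard self-bounding argument, run on unsquared norms of the gradients so that it gives the bias and the second moment together. Virtual trajectories for unsampled clients are also standard; see [5]. Results such as [2] and [5] track the variance reduction from averaging over clients and local steps. The bound (4) claims no such reduction, and our proof is shorter partly because it does not track one.

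Deriving convergence from an inner-product bound and a second-moment bound is the usual template for biased SGD [7], [8], [9]. For exact gradients, the $d/k$ slowdown of top-$k$ appears in [8]. Lemma 1 combines two classical devices. One is to remove the component along a fixed vector before applying Cauchy–Schwarz, as in Grüss-type inequalities [10]. The other is the distance identity for inversion in a sphere. What we add is its use on random vectors, which handles a mask correlated with the gradient noise for every $k$.

## 8 Conclusions

One bound on the local gradients and one projection inequality prove the convergence of Fed-SMP with either sparsifier. They recover every case established in [1] and extend the top-$k$ analysis to all $k$, at the cost of an unavoidable factor of order $d/k$. For $d/8\le k<d/4$, Theorem 1 gives a bound, but we have not decided whether the particular constants in (4) hold. As in [1], active clipping is outside the analysis.

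## Appendix A: Proof of Theorem 1

### A.1 Notations

Fix a round, condition on the earlier rounds, and drop the index $t$. Square-integrable random vectors carry the inner product $\mathbb E\langle X,Y\rangle$ and the norm $\|X\|_*:=(\mathbb E\|X\|^2)^{1/2}$. Let $i$ be a uniformly random client, independent of everything else. Put

$$v:=\nabla f(\theta),\qquad V:=\big(\beta^2\|v\|^2+\kappa^2+\bar\zeta^2\big)^{1/2},\qquad G:=\tfrac87V .$$

Note that $\|v\|\le G$ and $Lh\le1/8$.

### A.2 A Useful Inequality

**Lemma 1.** *Let $P$ be an orthogonal projection on a real inner product space, and let $\|Px\|^2=a\|x\|^2$ with $a\in[0,1]$. Then for every $v$,*

$$\langle v,Px\rangle\ge a\langle v,x\rangle-\sqrt{a(1-a)}\,\|v\|\,\|x-v\| .$$

*Proof.* We may assume $x\ne0$. The vector $y:=Px-ax$ is orthogonal to $x$ and has norm $\sqrt{a(1-a)}\,\|x\|$. For $c:=\|v\|^2/\|x\|^2$, squaring both sides shows that $\|x\|\,\|v-cx\|=\|v\|\,\|x-v\|$. Now apply Cauchy–Schwarz to $\langle v,y\rangle=\langle v-cx,y\rangle$. ∎

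### A.3 Detailed Proof

**Step 1: Local gradients.** Write $g_i^s=\nabla f_i(\theta)+\varepsilon_i^s+\delta_i^s$, where

$$\varepsilon_i^s:=g_i^s-\nabla f_i(\theta_i^s),\qquad \delta_i^s:=\nabla f_i(\theta_i^s)-\nabla f_i(\theta).$$

By Assumption 2, $\mathbb E[\varepsilon_i^s\mid i]=0$ and $\|\varepsilon_i^s\|_*\le\bar\zeta$. With Assumption 3 this gives $\|\nabla f_i(\theta)+\varepsilon_i^s\|_*\le V$. If $\|g_i^j\|_*\le G$ for all $j<s$, then smoothness and the triangle inequality give

$$\|\delta_i^s\|_*\le L\eta_l\,sG\le G/8,\qquad\text{so}\qquad\|g_i^s\|_*\le V+G/8=G .$$

By induction these bounds hold for every $s<\tau$. Averaging over steps and clients, and using Jensen's inequality, we get

$$\|u_{\mathcal W}\|_*\le G,\qquad \bar u=v+\varepsilon+\delta\quad\text{with}\quad\mathbb E\varepsilon=0,\quad\|\varepsilon\|_*\le\bar\zeta,\quad\|\delta\|_*\le\tfrac12LhG . \tag{5}$$

**Step 2: The mask.** We claim that

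$$\mathbb E\langle v,\omega P\bar u\rangle\ge\tfrac34\rho\|v\|^2-(1-\rho)\bar\zeta^2-LhG^2 . \tag{6}$$

By (5), $\mathbb E\langle v,\bar u\rangle\ge\|v\|^2-\frac12LhG^2$. This proves (6) for $\mathrm{rand}_k$, because $\omega P$ has mean $I$ and is independent of $\bar u$.

For $\mathrm{top}_k$, the map $X\mapsto PX$ is an orthogonal projection on random vectors. Assumption 4 says that $\|P\bar u\|_*^2=a\|\bar u\|_*^2$ for some $a\in[p,1]$. Lemma 1 and (5) give

$$\begin{aligned}
\mathbb E\langle v,P\bar u\rangle&\ge a\big(\|v\|^2-\tfrac12LhG^2\big)-\sqrt{a(1-a)}\,\|v\|\big(\bar\zeta+\tfrac12LhG\big)\\
&\ge\tfrac34a\|v\|^2-(1-a)\bar\zeta^2-LhG^2 .
\end{aligned}$$

The second line uses $\|v\|\le G$ and $\sqrt{a(1-a)}\,\|v\|\bar\zeta\le\frac14a\|v\|^2+(1-a)\bar\zeta^2$. Since $a\ge p=\rho$, (6) follows.

**Step 3: Descent.** Apply (1) to the recursion (2). The noise is centered, and averaging over $\mathcal W$ replaces $u_{\mathcal W}$ by $\bar u$ in the linear term. For either sparsifier, $\|\omega Pu_{\mathcal W}\|_*^2\le\omega\|u_{\mathcal W}\|_*^2\le\omega G^2$. So (6) yields

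$$\mathbb Ef(\theta^{t+1})-f(\theta^t)\le-\tfrac34\rho h\|v\|^2+(1-\rho)h\bar\zeta^2+\big(1+\tfrac\omega2\big)Lh^2G^2+\frac{LkC^2\sigma^2}{2r^2}.$$

Since $\omega\ge1$, we have $(1+\frac\omega2)G^2\le\frac{96}{49}\omega V^2\le2\omega V^2$. The learning-rate condition gives $2\omega Lh\beta^2\le\rho/4$. Hence

$$\mathbb Ef(\theta^{t+1})-f(\theta^t)\le-\tfrac12\rho h\|v\|^2+(1-\rho)h\bar\zeta^2+2\omega Lh^2(\kappa^2+\bar\zeta^2)+\frac{LkC^2\sigma^2}{2r^2}.$$

Take total expectations, sum over $t<T$, use $f(\theta^T)\ge f^*$, and divide by $\rho hT/2$. This is (3). ∎

## Appendix B: Proof of Proposition 1

Only Step 2 changes. Let $x$ be the average of the server's $\tau$ stochastic gradients, so that $P$ is the top-$k$ mask of $x$. Because $\|v\|^2+\bar\zeta^2\le V^2$, Step 1 applies to the server with the same $G$. It gives $\|x-v\|_*\le\bar\zeta+\frac12LhG$. For every outcome,

$$\sqrt p\,\|v\|\le\sqrt p\,\|x\|+\|x-v\|\le\|Px\|+\|x-v\|\le\|Pv\|+2\|x-v\| .$$

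Using $(A+B)^2\le\frac43A^2+4B^2$ twice, together with $Lh\le1/8$, we obtain

$$\mathbb E\|Pv\|^2\ge\tfrac34p\|v\|^2-12\big(\tfrac12LhG+\bar\zeta\big)^2\ge\tfrac34p\|v\|^2-48\bar\zeta^2-\tfrac12LhG^2 .$$

The mask is now independent of $\varepsilon$, so (5) gives $\mathbb E\langle v,P\bar u\rangle\ge\mathbb E\|Pv\|^2-\frac12LhG^2$. Thus (6) holds with $48\bar\zeta^2$ in place of $(1-\rho)\bar\zeta^2$, and Step 3 finishes the proof. ∎
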